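# A Smoothing Newton-Type Algorithm with a Uniform R-Superlinear Rate for Convex Quadratically Constrained Programs Having a KKT Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothing Newton-type algorithm for minimizing a convex quadratic function under convex quadratic constraints and, optionally, a linear matrix inequality. We assume only that some KKT point has norm at most a given number. In exact real arithmetic, the algorithm has a polynomial iteration bound of interior point type. It also reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations. The constant factor in this second bound depends, exponentially, on the dimensions alone, and the size of the data and the norm bound enter only inside the double logarithm. The order $\log\log(1/\varepsilon)$ is optimal for methods that use arithmetic operations and square roots. If no norm bound is known, a restarted version has the same rate asymptotically.

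**Keywords:** smoothing Newton method, global convergence, superlinear convergence, iteration complexity

**Mathematics Subject Classification:** 90C25, 90C22, 65K05

## 1. Introduction

We study the problem

$$
\min\ f_0(x)\quad\text{s.t.}\quad f_j(x)\le 0,\ \ j=1,\dots,m,\qquad \mathcal A(x)\preceq 0, \tag{1.1}
$$

where $f_0,\dots,f_m$ are convex quadratic functions on $\Re^n$ and $\mathcal A$ is an affine map into the symmetric matrices of order $p$. Our main subject is the case $p=0$, the convex quadratically constrained quadratic program (QCQP). Allowing $p>0$ adds no difficulty and covers second-order cone and semidefinite programs.

Interior point methods (IPMs) solve (1.1) in a number of iterations proportional to $\log(1/\varepsilon)$ [13]. Their superlinear convergence on nonlinear problems is usually proved under strict complementarity [10, 16]. For linear programs, iteration bounds are known that depend only on the constraint matrix [19] or only on the dimensions [1], and a strongly polynomial algorithm has recently been announced [21]. For a QCQP some dependence on $\varepsilon$ must remain. Ye [20] obtained the order $\log\log(1/\varepsilon)$ for a single ball constraint. Renegar [17] obtained it for general real algebraic problems, by elimination methods whose cost is exponential in the number of variables.

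Huang, Sun and Zhao [8] designed a smoothing Newton-type method for the convex QCQP. They proved global convergence under Slater's condition and boundedness of the KKT set. They also proved local superlinear convergence in two cases. The first requires nonsingular generalized Jacobians. The second requires strict complementarity, a second-order condition and a constant range condition.

More general local theories rest on an error bound, either Lipschitzian [6] or Hölderian with exponent above $1/2$ [9, 11]. These hypotheses fail even for

$$
\min\ x_1^2\quad\text{s.t.}\quad x_{j+1}^2\le x_j,\quad j=1,\dots,n-1,
$$

with $n\ge2$. The only KKT point is the origin, and it is not strictly complementary. At $x_j=t^{2^{n-j}}$ with zero multipliers, the KKT residual is $2t^{2^{n-1}}$, whereas the distance to the solution is at least $t$. Moreover, even when a local theorem applies, its neighborhood depends on the data.

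In this paper we remove all these regularity conditions and make the superlinear rate global and uniform. Put

$$\nu:=m+p\ge1,\qquad N:=n+m+p(p+1)/2 .$$

Suppose that some KKT point has norm at most a given $R\ge2$. Let $\beta\ge1$ bound the constant and linear parts of the data, and let $\ell:=\ln(\nu\beta R/\varepsilon)$ with $\varepsilon\le1$. Our algorithm finds an $\varepsilon$-solution within

$$
O\big(\min\{\sqrt\nu\,\ell,\ \ \Gamma\ln(2+\nu\ell)\}\big) \tag{1.2}
$$

iterations, where $\Gamma=2^{O(N)}$ depends only on the dimensions. For a QCQP one also has $\Gamma=(n+1)^{O(m)}$. Each iteration consists of $O(\log\log(16N))$ Newton steps and a few matrix products.

The predictor repeats an earlier step, expressed in the Cholesky frame of the current Hessian. The velocity of this frame along the smoothing path is a bounded algebraic function of the smoothing parameter. It is therefore constant, up to an exponentially small error, away from a bounded number of scales. We deduce that each step length is accepted at most $\Gamma$ times in the entire run.

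Several ideas have predecessors. Dividing a path into a few turning parts and long predictable parts comes from [1, 19]. Extrapolation without strict complementarity appears in [18] for linear complementarity problems. The degree and the Puiseux expansions of semidefinite central paths were studied by Basu and Mohammad-Nezhad [2, 3], and the Hessian geometry of path following in [14, 15]. To our knowledge, the frame predictor and the bound (1.2) are new.

Our rate is an R-rate, and its guaranteed order is close to one. Under the hypotheses of [8], the local Q-order proved there is generally higher. We count real arithmetic operations and square roots, and we report no numerical experiments.

Section 2 introduces the smoothing path. Section 3 states the algorithm and proves the polynomial bound. Section 4 proves the uniform superlinear rate, and Section 5 gives a lower bound of the same order in $\varepsilon$. Two technical lemmas are proved in the Appendix.

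## 2. Preliminaries

Let $\mathcal Y$ be the space of symmetric block diagonal matrices with $m$ scalar blocks and one block of order $p$, equipped with the trace inner product. We identify $\Re^n\times\mathcal Y$ with $\Re^N$ through an orthonormal basis. Put

$$
f(x):=\operatorname{diag}(f_1(x),\dots,f_m(x),\mathcal A(x)),\qquad L(x,\lambda):=f_0(x)+\langle\lambda,f(x)\rangle .
$$

A KKT point is a pair $w=(x,\lambda)$ with $\nabla_xL(x,\lambda)=0$, $\lambda\succeq0$, $f(x)\preceq0$ and $\langle\lambda,f(x)\rangle=0$. Let $v^*$ be the optimal value. We call $x$ an *$\varepsilon$-solution* if $f_0(x)\le v^*+\varepsilon$ and $f(x)\preceq\varepsilon I$.

**Assumption 2.1.** Problem (1.1) has a KKT point $\bar w=(\bar x,\bar\lambda)$ with $\|\bar w\|\le R$, where $R\ge2$ is given.

For $\mu>0$ and $z=(x,y)$ in $\math{D}:=\{(x,y)\in\Re^n\times\mathcal Y:\ y\succ f(x)\}$, define

$$
F_\mu(z):=\frac{f_0(x)}{R\mu}+\frac{\|x\|^2}{2R^2}+\frac{\|y\|^2}{2\mu^2}+\psi(z),\qquad \psi(z):=-\ln\det(y-f(x)).
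$$

The variable $x$ is unrestricted. With $(z,\mu)$ we associate the primal-dual pair $w=(x,\lambda)$, where $\lambda:=Ry/\mu$. The Hessian $H:=\nabla^2F_\mu(z)$ satisfies

$$
H\succeq\operatorname{diag}(R^{-2}I,\mu^{-2}I),\qquad 0\preceq-\mu\,\partial_\mu H\preceq2H. \tag{2.1}
$$

Thus $F_\mu$ has a unique minimizer $z(\mu)$, which is analytic in $\mu$. It is characterized by

$$
\nabla_xL(x,\lambda)+\frac\mu R\,x=0,\qquad y=\tfrac12\Big(f(x)+\sqrt{f(x)^2+4\mu^2I}\Big). \tag{2.2}
$$

This is a regularized smoothing of the KKT system, built on the Chen–Harker–Kanzow–Smale function also used in [8]. The second equation is equivalent to $y\succ0$ and $y-f(x)=\mu^2y^{-1}$. Hence, on the path,

$$
\langle\lambda,f(x)\rangle=\frac\mu R\|\lambda\|^2-\nu R\mu. \tag{2.3}
$$

Write $\|d\|_H:=(d^THd)^{1/2}$, and let $\|\cdot\|_H^*$ be the dual norm. Let $\delta(z,\mu):=\|\nabla F_\mu(z)\|_H^*$ be the Newton decrement. Let $r(z,\mu)$ be the norm of $z-z(\mu)$ defined by the Hessian $H_*$ at $z(\mu)$. The function $F_\mu$ is standard self-concordant and $\psi$ is a barrier with parameter $\nu$. We use the following consequences [12, Chap. 4].

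- **(F1)** $-2\|d\|_HH\preceq\nabla^3F_\mu(z)[d]\preceq2\|d\|_HH$, and $\|\nabla\psi(z)\|_H^*\le\sqrt\nu$.
- **(F2)** If $r<1$, then $z\in\mathcal D$ and $(1-r)^2H_*\preceq H\preceq(1-r)^{-2}H_*$.
- **(F3)** If $\delta\le1/4$, then $r\le2\delta$. If $r\le1/4$, then $\delta\le2r$.
- **(F4)** If $\delta\le1/4$, the full Newton step stays in $\mathcal D$, and the new decrement satisfies $2\delta^+\le(2\delta)^2$.

**Proposition 2.1.** *Let $\bar w$ be any KKT point and let $R\ge2$ be arbitrary. Then the following hold.*

*(i) $\|w(\mu)\|\le\|\bar w\|+\sqrt\nu R$ and $f_0(x(\mu))\le v^*+\nu R\mu+\mu\|\bar w\|^2/(4R)$.*

*(ii) There are a KKT point $w^*$ and $\gamma>0$ such that $\|w(\mu)-w^*\|=O(\mu^\gamma)$ as $\mu\downarrow0$.*

*(iii) At $z(\mu)$, both $\|\mu z'(\mu)\|_H$ and $\|(\nabla f_0(x)/(R\mu),0)\|_H^*$ are at most $\sqrt\nu+\|w(\mu)\|/R$.*

**Proof.** (i) By the convexity of $L(\cdot,\lambda)$ and (2.2),

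$$
L(x,\lambda)-\frac\mu Rx^T(\bar x-x)\le L(\bar x,\lambda)\le v^*\le L(x,\bar\lambda)\le f_0(x)+\frac\mu R\langle\bar\lambda,\lambda\rangle ,
$$

where the last inequality uses $f(x)\preceq y$. Comparing the two ends and using (2.3) gives $\langle w,w-\bar w\rangle\le\nu R^2$, and hence the first bound. The second bound follows from the first two inequalities, (2.3), and $x^T(\bar x-x)\le\|\bar x\|^2/4$.

(ii) The path $w(\mu)$ is bounded and semialgebraic, so it has a convergent Puiseux expansion at $0$ with nonnegative exponents. Its limit is a KKT point by (2.2), (2.3) and $f(x)\preceq\mu\lambda/R$.

(iii) The equation $\nabla F_\mu(z(\mu))=0$ and its derivative give

$$
\Big(\frac{\nabla f_0}{R\mu},0\Big)=-\nabla\psi-\Big(\frac x{R^2},\frac y{\mu^2}\Big),\qquad
H\mu z'=\Big(\frac{\nabla f_0}{R\mu},\frac{2y}{\mu^2}\Big)=-\nabla\psi+\Big(-\frac x{R^2},\frac y{\mu^2}\Big).
$$

By (2.1), the vectors $(\pm x/R^2,y/\mu^2)$ have dual norm at most $\|w\|/R$. Now apply (F1). □

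For linear maps and for matrices outside $\mathcal Y$, $\|\cdot\|$ denotes the operator norm and $\|\cdot\|_F$ the Frobenius norm. Constants in $O(\cdot)$ are absolute, except in Proposition 2.1(ii) and where stated otherwise.

## 3. Algorithm and its global convergence

Let $U$ be the upper triangular matrix with positive diagonal such that $U^THU=I$. It is the inverse of the Cholesky factor of $H$, and $\|d\|_H=\|U^{-1}d\|$. The *frame* at $(z,\mu)$ is

$$
G(z,\mu):=\begin{pmatrix}U&z\\0&1\end{pmatrix}.
$$

For $j=0,1,\dots$, put

$$
\rho_j:=\Big(1+\frac1{200\sqrt\nu}\Big)^{2^j},\qquad\theta_j:=(16N)^{-2^j}.
$$

Put also $J:=3+\lceil\log_2\log_2(16N)\rceil$. Since $N\ge2$, we have $J\ge6$.

**Algorithm 3.1.**

**Step 0.** Choose $\beta\ge\max\{1,\|\nabla f_0(0)\|,\|f(0)\|,\|f'(0)\|\}$ and set $\mu_0:=40\sqrt\nu\beta R$. Obtain $z^0$ from $(0,\mu_0I)$ by $J$ Newton steps for $F_{\mu_0}$. Set $j:=0$ and $k:=0$.

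**Step 1.** Set $\mu^+:=\mu_k/\rho_j$. If $j=0$, set $\tilde z:=z^k$. Otherwise let $\tilde z$ consist of the first $N$ entries of the last column of $G(z^k,\mu_k)T_j$.

**Step 2.** If $\tilde z\in\mathcal D$ and $\delta(\tilde z,\mu^+)\le1/4$, obtain $z^+$ from $\tilde z$ by $J$ Newton steps for $F_{\mu^+}$. Accept the trial if, in addition, $\delta(z^+,\mu^+)\le\theta_j^{16}$. Reject it in all other cases.

**Step 3.** If the trial is accepted, set

$$
T_j:=G(z^k,\mu_k)^{-1}G(z^+,\mu^+),\quad T_{j+1}:=T_j^2,\quad (z^{k+1},\mu_{k+1}):=(z^+,\mu^+),\quad j:=j+1 .
$$

If it is rejected, set $(z^{k+1},\mu_{k+1}):=(z^k,\mu_k)$ and $j:=j-1$.

**Step 4.** Set $k:=k+1$ and return to Step 1.

We call $j$ the *level* of the trial. The algorithm does not use $\Gamma$.

To analyze it, put $h:=\ln\rho_0$, so that $1/(201\sqrt\nu)\le h\le1/(200\sqrt\nu)$. Parametrize the path by $\mu=\mu_0e^{-hs}$. Write $z_s,w_s,H_s,U_s,G_s$ for the corresponding quantities on the path, and use a dot for $d/ds$. Define $s_k$ by $\mu_k=\mu_0e^{-hs_k}$. A trial of level $j$ starts at $s_k$ and aims at $s_k+2^j$. Put

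$$
\Omega_s:=G_s^{-1}\dot G_s=\begin{pmatrix}U_s^{-1}\dot U_s&U_s^{-1}\dot z_s\\0&0\end{pmatrix},\qquad T(s,\tau):=G_s^{-1}G_{s+\tau}.
$$

Under Assumption 2.1, Proposition 2.1(i) implies

$$
\|w_s\|\le(\sqrt\nu+4)R\quad\text{for all }s\ge0. \tag{3.1}
$$

**Lemma 3.1.** *Suppose that (3.1) holds. For $s,\tau\ge0$, we have $\|\dot z_s\|_{H_s}\le0.03$, the entries of $\Omega_s$ have modulus at most $1$, and*

$$
\|T(s,\tau)^{\pm1}\|\le e^{\tau/16}. \tag{3.2}
$$

**Proof.** Proposition 2.1(iii) gives $\|\dot z_s\|_{H_s}\le6\sqrt\nu h\le0.03$. By (F1) and (2.1), $\|U_s^T\dot H_sU_s\|\le0.06+2h\le0.07$.

Differentiating $U_s^TH_sU_s=I$ shows that the symmetric part of $U_s^{-1}\dot U_s$ is $-\frac12U_s^T\dot H_sU_s$. Hence the symmetric part of $\Omega_s$ has norm at most $0.035+0.015<1/16$. This bounds the entries, because $\Omega_s$ is triangular. It also gives (3.2), because $\partial_\tau T=T\Omega_{s+\tau}$ and $\partial_\tau T^{-1}=-\Omega_{s+\tau}T^{-1}$. □

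**Lemma 3.2.** *Let $\mu=\mu_0e^{-hs}$ and $\delta(z,\mu)\le\theta_j^{16}$. Then $r(z,\mu)\le2\theta_j^{16}$, $\|w-w_s\|\le2R\theta_j^{16}$, and*

$$
G(z,\mu)=G_s(I+E)\quad\text{with}\quad\|E\|\le\theta_j^7 .
$$

**Proof.** The first two claims follow from (F3) and (2.1). The matrix $V:=U_s^{-1}U$ is triangular with positive diagonal. By (F2), its singular values, and therefore its diagonal entries, lie in $[1-r,(1-r)^{-1}]$. Since $r\le1/16$,

$$
\|E\|_F^2=\|V-I\|_F^2+r^2\le N\big((1-r)^{-2}-2(1-r)+1\big)+r^2\le5Nr .
$$

Thus $\|E\|\le\sqrt{10N}\,\theta_j^8\le\theta_j^7$. □

**Theorem 3.1.** *Let Assumption 2.1 hold. Then Algorithm 3.1 is well defined, and every trial of level $0$ is accepted. At least half of the first $k$ trials are accepted, so $s_k\ge k/2$. Moreover, $x^k$ is a $2\nu R\mu_k$-solution.*

**Proof.** At $(0,\mu_0I)$ we have $y-f(0)\succeq\frac12\mu_0I$. The two blocks of $\nabla F_{\mu_0}$ there have norms at most $\beta/(R\mu_0)+2\sqrt\nu\beta/\mu_0$ and $2\beta/\mu_0^2$. By (2.1), $\delta\le5\sqrt\nu\beta R/\mu_0=1/8$. By (F4), $J$ Newton steps reduce any decrement $\delta\le1/8$ to at most $4^{-2^J}\le\theta_0^{16}$. Together with Step 2, this shows that $\delta(z^k,\mu_k)\le\theta_0^{16}$ at every iterate.

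For a trial of level $0$, Lemmas 3.1 and 3.2 give

$$
r(z^k,\mu^+)\le e^{1/16}(2\theta_0^{16}+0.03)\le1/16 .
$$

Hence $\delta(z^k,\mu^+)\le1/8$, and the trial is accepted. The level therefore stays nonnegative, and rejections never outnumber acceptances. The matrix $T_j$ has been defined whenever a level $j\ge1$ is reached.

Let $r:=r(z^k,\mu_k)\le2\theta_0^{16}$. Since $f_0$ is quadratic, Proposition 2.1(iii) gives

$$
f_0(x^k)-f_0(x(\mu_k))\le R\mu_k(6\sqrt\nu\,r+r^2/2)\le R\mu_k/2 .
$$

By Proposition 2.1(i), $f_0(x^k)\le v^*+2\nu R\mu_k$. Finally, $f(x^k)\prec y^k$ and $\|y^k\|=\mu_k\|\lambda^k\|/R\le(\sqrt\nu+2)\mu_k\le2\nu R\mu_k$. □

## 4. Uniform superlinear convergence

### 4.1. Structure of the frame velocity

**Lemma 4.1.** *There is an integer $D\le N^{O(1)}\min\{3^N,(4n+2)^{N-n}\}$, depending only on the dimensions, such that each entry $\eta$ of $\Omega_s$ satisfies an identity $Q(\mu,\eta)=0$ with a nonzero polynomial $Q$ of degree at most $D$.*

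**Proof.** See Appendix I. □

**Lemma 4.2.** *Let $\eta$ be real analytic on $[t_0,\infty)$ with $|\eta|\le1$. Suppose that $Q(e^{-t},\eta(t))=0$ for a nonzero polynomial $Q$ of degree at most $D$. Then there is a set $\Sigma\subset[t_0,\infty)$, containing $t_0$ and at most $2D^2$ other points, with the following property. If $t$ and $t'$ lie in one component of $[t_0,\infty)\setminus\Sigma$, both at distance at least $d$ from $\Sigma$, then*

$$
|\eta(t)-\eta(t')|\le C_0e^{-d/D},
$$

*where $C_0$ is an absolute constant.*

**Proof.** See Appendix II. □

Suppose that (3.1) holds. Apply Lemma 4.2 to each entry of $\Omega_s$ in the variable $t=-\ln\mu$, and return to the variable $s$. The exceptional points divide $[0,\infty)$ into at most $K:=1+2(N+1)^2D^2$ intervals $[\sigma,\sigma')$, the last of which has $\sigma'=\infty$. We call these intervals *gaps*. If $u$ and $u'$ lie in one gap, at distance at least $d$ from its ends, then

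$$
\|\Omega_u-\Omega_{u'}\|\le(N+1)C_0e^{-hd/D}.
$$

Since $2^{-j}\theta_j^2\ge(512N^2)^{-2^j}$, we can fix a number $\kappa\ge2$ with $\kappa=O(D\sqrt\nu\ln N)$, depending only on the dimensions, such that for every $j\ge0$,

$$
\|\Omega_u-\Omega_{u'}\|\le2^{-j}\theta_j^2\quad\text{whenever }d\ge(\kappa-1)2^j. \tag{4.1}
$$

For a given gap, define the possibly empty interval

$$
Z_j:=\{s:\ \sigma+\kappa2^j\le s\le\sigma'-\kappa2^j\}.
$$

### 4.2. Accuracy of the predictor

**Lemma 4.3.** *Suppose that (3.1) holds. Let a trial of level $j\ge1$ start at $s\in Z_j$. Suppose that $T_j$ was last assigned in a trial starting at $s'\in Z_j$, in the same gap. Then the trial at $s$ is accepted.*

**Proof.** Put $\omega:=\theta_j^{7/4}$ and $g:=e^{2^j/16}$.

The level rises by only one at each acceptance. Hence a trial of level $i$ starts from a point whose decrement is at most $\theta_{\max\{i-1,0\}}^{16}$. The trial at $s'$ had level $j$ or $j-1$. By Lemma 3.2, the two frames used in that trial and the current frame all have the form $G_u(I+E)$, at their respective parameters $u$, with $\|E\|\le\omega$.

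Let $\tau\in\{2^j,2^{j-1}\}$ be the length of the step accepted at $s'$. The matrix computed in that step is

$$
X=(I+E_1)^{-1}T(s',\tau)(I+E_2).
$$

By (3.2), $\|X-T(s',\tau)\|\le3\omega e^{\tau/16}$.

Let $[u,u+\tau]\subset[s,s+2^j]$. Differentiating $T(u,\xi)T(s'+\xi,\tau-\xi)$ with respect to $\xi$ yields

$$
T(u,\tau)-T(s',\tau)=\int_0^\tau T(u,\xi)\,(\Omega_{u+\xi}-\Omega_{s'+\xi})\,T(s'+\xi,\tau-\xi)\,d\xi .
$$

By (3.2) and (4.1), the right side has norm at most $\omega e^{\tau/16}$. Therefore

$$
\|X-T(u,\tau)\|\le4\omega e^{\tau/16}. \tag{4.2}
$$

Put $T:=T(s,2^j)$. If $\tau=2^j$, then $T_j=X$, and we use (4.2) with $u=s$. Otherwise $T_j=X^2$ and $T=T(s,\tau)T(s+\tau,\tau)$, and we use (4.2) with $u=s$ and $u=s+\tau$. In both cases,

$$
\|T_j-T\|\le(8\omega+16\omega^2)g\le9\omega g .
$$

Write the current frame as $G_s(I+E)$. The last column of

$$
G_{s+2^j}^{-1}G_s(I+E)T_j-I=T^{-1}(T_j-T+ET_j)
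$$

has norm $r(\tilde z,\mu^+)$. Hence $r(\tilde z,\mu^+)\le11\omega g^2$.

Since $16N\ge32$ and $j\ge1$, we have $g^2\le\theta_j^{-1/20}$ and $\theta_j\le2^{-10}$. Thus $r(\tilde z,\mu^+)\le11\theta_j^{1.7}\le\theta_j/8$. By (F2) and (F3), $\tilde z\in\mathcal D$ and $\delta(\tilde z,\mu^+)\le\theta_j/4$. By (F4), four Newton steps already bring the decrement below $\theta_j^{16}$. □

### 4.3. Superlinear convergence

Define $\Gamma:=K(4\kappa+4)$. By Lemma 4.1, $\Gamma=2^{O(N)}$, and also $\Gamma=(n+1)^{O(m)}$ when $p=0$.

**Lemma 4.4.** *Suppose that (3.1) holds. For each $j\ge0$, at most $\Gamma$ trials of level $j$ are accepted in the entire run.*

**Proof.** Fix a gap. We first show that, for $i\ge1$, at most one rejected trial of level $i$ starts in $Z_i$. Suppose that such a trial starts at $s\in Z_i$. The level then falls to $i-1$. It can return to $i$ only through an accepted trial of level $i-1$, which reassigns $T_i$. Consequently, any later trial of level $i$ starting at $s''\in Z_i$ uses a matrix assigned in a trial that started in $[s,s'']\subset Z_i$. By Lemma 4.3, that later trial is accepted.

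Between any two accepted trials of level $j$ there is a rejected trial of level $j+1$. Since $Z_{j+1}$ is an interval, at most two accepted trials of level $j$ start in it.

The rest of the gap is covered by two intervals of length at most $2\kappa2^j$. The starting points of accepted trials of level $j$ are at least $2^j$ apart, so each of these intervals contains at most $2\kappa+1$ of them. This gives at most $4\kappa+4$ acceptances in each of at most $K$ gaps. □

For $k\ge1$, let $j_k$ be the highest level accepted in the first $k$ iterations. Let $\hat w^k$ be the primal-dual pair produced by the first accepted trial of that level.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\{(z^k,\mu_k)\}$ be generated by Algorithm 3.1. Then the following hold.*

*(i) For every $k\ge0$, $x^k$ is a $2\nu R\mu_k$-solution and*

$$
\mu_k\le\mu_0\exp\left(-\frac{\max\{k/2,\ 2^{k/(2\Gamma)}-1\}}{201\sqrt\nu}\right). \tag{4.3}
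$$

*In particular, for $0<\varepsilon\le1$, an $\varepsilon$-solution is found within the number of iterations stated in (1.2).*

*(ii) The whole sequence $\{w^k\}$ converges to a KKT point $w^*$.*

*(iii) There are constants $C,c>0$, depending on the problem, such that*

$$
\|\hat w^k-w^*\|\le C\exp\big(-c\,2^{k/(2\Gamma)}\big)\quad\text{for all }k\ge1 .
$$

**Proof.** (i) By Theorem 3.1 and Lemma 4.4, $(j_k+1)\Gamma\ge k/2$. Each of the levels $0,\dots,j_k$ has been accepted at least once, so

$$
s_k\ge2^{j_k+1}-1\ge2^{k/(2\Gamma)}-1 .
$$

Together with $s_k\ge k/2$, this proves (4.3).

An $\varepsilon$-solution is obtained once $s_k\ge S$, where $S:=h^{-1}\ln(2\nu R\mu_0/\varepsilon)=O(\sqrt\nu\,\ell)$. This takes at most $1+\min\{2S,2\Gamma\log_2(1+S)\}$ iterations.

(ii) By Lemma 4.4, the levels of the accepted trials tend to infinity. Hence $\|w^k-w(\mu_k)\|\to0$ by Lemma 3.2, and Proposition 2.1(ii) applies.

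(iii) The pair $\hat w^k$ lies within $2R\theta_{j_k}^{16}$ of a path point $w_s$ with $s\ge2^{j_k}$. By Proposition 2.1(ii), $\|w_s-w^*\|\le C'\exp(-\gamma h2^{j_k})$ for some constant $C'$. Since $2^{j_k+1}\ge2^{k/(2\Gamma)}$, the claim follows. □

The bound $R$ need not be known for the asymptotic conclusions.

**Corollary 4.1.** *Suppose only that (1.1) has a KKT point. Start Algorithm 3.1 with any $R\ge2$. Restart it with $R^2$ in place of $R$ whenever a trial of level $0$ is rejected or $\|w^k\|>(\sqrt\nu+2)R$. Then there are finitely many restarts. In the last run, parts (ii) and (iii) of Theorem 4.1 hold, and $\mu_k\le C\exp(-c\,2^{k/(2\Gamma)})$ with problem-dependent constants $C,c>0$.*

**Proof.** Once $R\ge\|\bar w\|$, Theorem 3.1, Proposition 2.1(i) and Lemma 3.2 exclude both reasons for a restart.

In the last run, at least half of the first $k$ trials are accepted, so $s_k\to\infty$. By Lemma 3.2, $\|w(\mu_k)\|\le(\sqrt\nu+3)R$. Since the path converges, the inequality in (3.1) holds for all $s$ beyond some $\bar s$.

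Lemmas 3.1, 4.3 and 4.4 therefore apply to the trials starting in $[\bar s,\infty)$. Only finitely many trials, say $k_0$, start earlier. Thus $(j_k+1)\Gamma\ge k/2-k_0$, and the proof of Theorem 4.1 applies. □

## 5. A lower bound

In fixed dimensions, an iteration of Algorithm 3.1 uses a bounded number of arithmetic operations, square roots and comparisons. A standard height argument shows that the dependence of (1.2) on $\varepsilon$ is optimal in this model.

**Proposition 5.1.** *Consider a procedure that starts from a fixed finite set of rational numbers and uses $+,-,\times,\div$, square roots and comparisons. It needs $\Omega(\log\log(1/\varepsilon))$ operations to produce an $\varepsilon$-solution of*

$$
\min\ x_2^2-8x_1\quad\text{s.t.}\quad x_1^2-x_2\le0 .
$$

**Proof.** The KKT point is $\bar x=(2^{1/3},2^{2/3})$ with $\bar\lambda=2^{5/3}<4$, and $v^*=-6\cdot2^{1/3}$. Since $v^*\le L(x,\bar\lambda)$, every $\varepsilon$-solution satisfies $|f_0(x)-v^*|\le4\varepsilon$.

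After $k$ operations, $x$ has entries in a number field whose degree is a power of two not exceeding $2^k$. Hence $\alpha:=f_0(x)-v^*$ is nonzero and has degree at most $3\cdot2^k$. Each operation at most doubles the largest logarithmic Weil height and adds $\ln2$. So $\alpha$ has height at most $C2^k$, where $C$ depends only on the starting numbers.

Liouville's inequality states that a nonzero algebraic number of degree $d$ and logarithmic height $H$ has modulus at least $e^{-dH}$ [4, Sect. 1.5]. Thus $4\varepsilon\ge\exp(-3C4^k)$. □

## Appendix

### Appendix I

**Proof of Lemma 4.1.** We use Bézout's inequality [7]: the sum of the degrees of the irreducible components of an intersection is at most the product of the degrees of the varieties intersected. We also use that linear projection does not increase degree.

The path satisfies

$$
\mu\nabla f_0(x)+Rf'(x)^*y+\frac{\mu^2}Rx=0,\qquad y\circ(y-f(x))=\mu^2I, \tag{A.1}
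$$

where $y\circ y':=(yy'+y'y)/2$. These are $N$ polynomial equations in $(\mu,z)$ of degree at most three.

On the path $y\succ0$, so the operator $y\circ(\cdot)$ is invertible. Near each path point, (A.1) is therefore equivalent, also over $\mathbb C$, to $\nabla F_\mu(z)=0$. Since $H$ is nonsingular, the solution set is locally a smooth curve. The path is analytic, so it lies in one irreducible one-dimensional component $\mathcal C$, of degree at most $3^N$.

Next, write $H=V^T\Lambda V$ with $V$ unit upper triangular and $\Lambda$ diagonal. Then $U^{-1}=\Lambda^{1/2}V$, and

$$
U^{-1}\dot U=-\tfrac12\dot\Lambda\Lambda^{-1}-\Lambda^{1/2}\dot VV^{-1}\Lambda^{-1/2},\qquad U^{-1}\dot z=\Lambda^{1/2}V\dot z .
$$

The entries of $H$ are rational in $(\mu,z)$, with common denominator $\mu^2\det(y-f(x))^2$. The entries of $V$ and $\Lambda$ are ratios of minors of $H$. Also $\dot\mu=-h\mu$ and $\dot z=h\mu H^{-1}\partial_\mu\nabla F_\mu$. As $\dot VV^{-1}$ has zero diagonal, every entry $\eta$ of $\Omega_s$ satisfies

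$$
\eta^2P_2(\mu,z)=P_1(\mu,z),
$$

where $P_1$ and $P_2$ are polynomials of degree $N^{O(1)}$ and $P_2\ne0$ on the path.

This hypersurface does not contain the surface $\mathcal C\times\mathbb C$, so it cuts out a curve of degree at most $3^NN^{O(1)}$. Projection to the $(\mu,\eta)$-plane gives the first bound.

For the second bound, note that the first equation in (A.1) is linear in $x$, with a matrix that is positive definite on the path. It expresses $x$ as a rational function of $(\mu,y)$ of degree at most $2n$. After substitution and clearing of denominators, the second equation becomes $N-n$ equations in $(\mu,y)$ of degree at most $4n+2$. The same argument now applies. □

### Appendix II

**Proof of Lemma 4.2.** We use Schottky's theorem [5, Chap. XII] in the following form. There is an absolute constant $C_S$ such that a holomorphic function on a disc, which omits $0$ and $1$ and has modulus at most $1$ at the center, is bounded by $C_S$ on the closed concentric disc of half the radius.

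We may assume that $\eta$ is not constant. By analyticity, we may also take $Q$ irreducible over $\mathbb C$. Then $Q$ has positive degree in $\eta$, and the three polynomials

$$
\operatorname{Res}_\eta(Q,\partial_\eta Q),\qquad Q(\mu,0),\qquad Q(\mu,1)
$$

are nonzero. Together they have at most $D(D-1)+2D\le2D^2$ complex zeros. Let $\Sigma$ consist of $t_0$ and those numbers $-\ln|\mu|>t_0$ for which $\mu\neq0$ is such a zero.

Let $(a,b)$ be a component of $[t_0,\infty)\setminus\Sigma$. On the strip $a<\operatorname{Re}\zeta<b$, the polynomial $Q(e^{-\zeta},\cdot)$ has constant degree and simple roots, none equal to $0$ or $1$. The strip is simply connected, so these roots are holomorphic functions, and one of them extends $\eta$. Translation by $2\pi i$ permutes them. Hence $\eta$ has period $2\pi iq$ for some integer $q$ with $1\le q\le D$, and

$$
\eta(\zeta)=\sum_{l\in\mathbb Z}c_le^{l\zeta/q}.
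$$

If $d<8D$, the desired estimate follows from $|\eta|\le1$. Let $d\ge8D$. For real $u\in[a+2\pi D,b-2\pi D]$, apply Schottky's theorem to the disc of radius $2\pi D$ centered at $u$. It gives $|\eta|\le C_S$ on a full period of the line $\operatorname{Re}\zeta=u$. Therefore $|c_l|e^{lu/q}\le C_S$ for all $l$.

Take $u=t+(d-2\pi D)$ for $l>0$ and $u=t-(d-2\pi D)$ for $l<0$. Since $(d-2\pi D)/q\ge d/D-2\pi>1$, we obtain

$$
|\eta(t)-c_0|\le2C_S\sum_{l\ge1}e^{-l(d/D-2\pi)}\le4C_Se^{2\pi}e^{-d/D}.
$$

The same bound holds at $t'$, which proves the lemma. □
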